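\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact accuracy threshold of an augmented Lagrangian method\\ for semidefinite complementarity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santos, Costa, Krulikovski and Geremia proposed an augmented Lagrangian method for programs with semidefinite complementarity constraints (SDCMPCC) that keeps its slack matrices exactly complementary. To obtain C-stationarity, they assume that the complementarity residual of the subproblems, times the multiplier of the orthogonality constraint, tends to zero. We determine how small this product can be. At every feasible point satisfying the SDCMPCC-Robinson condition, we prove a lower bound for all runs whose iterates and slacks approach the point. When the bound is finite, a suitably initialized run attains it. The bound is explicit, and its biactive part is read from the spectrum and the inertia of a symmetric pencil. It follows that, for $C^2$ data and almost every linear perturbation of the objective, the accuracy assumption excludes every such point at which both complementary matrices are nonzero. We also construct an affine problem on which the assumption cannot be maintained, and on which the least attainable value of the product admits every feasible point as a limit.
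\end{abstract}

\noindent{\bf Keywords:} Semidefinite Complementarity, Augmented Lagrangian Methods, Lower Bounds, Quadratic Matrix Polynomials

\section{Introduction}

Complementarity constraints violate the usual constraint qualifications, and the multipliers computed by an algorithm may diverge. The limit points of a method then depend on the test used to accept an inexact solution of a subproblem. For vector complementarity, Kanzow and Schwartz~\cite{KS} showed that inexactness weakens the guarantees of several relaxation methods, and Andreani, Haeser, Secchin and Silva~\cite{AHSS} developed sequential conditions suited to such tests.

For semidefinite complementarity, Ding, Sun and Ye~\cite{DSY} derived the strong (S), Mordukhovich (M) and Clarke (C) stationarity conditions. Smoothing and penalty methods were studied in~\cite{YF,WZ}. Another approach keeps complementarity as a constraint of the augmented Lagrangian subproblems~\cite{GD,JKMW}. If these subproblems are tested with the limiting normal cone, feasible limits are M-stationary under a regularity condition; see~\cite{JKMW} and, for the semidefinite case, Hou, Peng and Ding~\cite{HPD}. Santos, Costa, Krulikovski and Geremia~\cite{SCKG} use ordinary Karush--Kuhn--Tucker (KKT) residuals instead. Under a Robinson-type condition they obtain weak (W) stationarity. They obtain C-stationarity under an additional accuracy assumption, which forces a scaled residual $r_k$, defined in~\eqref{eq:r}, to vanish in the limit.

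We ask how far these conclusions can be strengthened, and whether the accuracy can be achieved. The closest earlier result is~\cite[Example~2.2]{HPD}, which shows that \emph{exact} KKT multipliers miss some normals to the complementarity set; see~\cite{YZ} for second-order cones. That example already contradicts the Guignard condition asserted in~\cite[Theorem~A.2]{SCKG}. It does not decide what can be certified with small residuals and diverging multipliers, which is what the algorithm requires. To our knowledge, no lower bound on $r_k$ has been given.

\medskip
\textbf{Contributions.} In the first three items, $\bar x$ is a feasible point satisfying the SDCMPCC-Robinson condition, and convergence includes that of the slack variables.
\begin{enumerate}
\item We give a closed formula for the least limiting value $\kappa(\bar x)$ of $r_k$ among all runs approaching $\bar x$ (Theorem~\ref{thm:main}). Strict complementarity is not assumed. The main tool is a trace inequality for symmetric quadratic matrix polynomials (Theorem~\ref{thm:pencil}).
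\item We characterize the points $\bar x$ that some run approaches, both without the accuracy assumption (Proposition~\ref{prop:free}) and with it (Theorem~\ref{thm:zero}). Both conditions strengthen those of~\cite{SCKG}, and neither can be improved.
\item For $C^2$ data and almost every linear perturbation of the objective, we prove that the assumption excludes all such $\bar x$ at which both complementary matrices are nonzero, including global minimizers (Theorem~\ref{thm:generic}).
\item We construct an affine problem with $2\times2$ matrices on which every run has $\liminf r_k\ge1$, while every feasible point is the limit of a run with $r_k\to1$ (Example~\ref{ex:circle}). It also shows that the notions of C-stationarity in~\cite{SCKG} and~\cite{DSY} differ, a question left open in~\cite{SCKG}.
\end{enumerate}

\subsection{Structure of the Paper}
Section~\ref{sec:method} recalls the stationarity notions and the algorithm. Section~\ref{sec:biactive} solves the matrix problem that arises on the biactive block. The threshold is computed in Section~\ref{sec:threshold} and applied in Section~\ref{sec:cons}. Section~\ref{sec:concl} contains final comments, and the trace inequality is proved in Appendix~\ref{app}.

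\subsection{Notation}
We write $\Sy^m$ for the real symmetric matrices of order $m$, with the Frobenius inner product and norm, and $\Sy^m_+$ for the positive semidefinite cone. The projection of $C$ onto this cone is $[C]_+$. We will use the identity
\begin{equation}\label{eq:plus}
\tr[C]_+=\min\{\tr P: P\succeq0,\ P\succeq C\}.
\end{equation}
The number of negative eigenvalues of $C$ is $n_-(C)$. The possibly complex eigenvalues of a square matrix $Z$ are $\lambda_i(Z)$. Eigenvalues and zeros of polynomials are counted with algebraic multiplicity. Finally,
\[
\mathcal C^m:=\{(X,Y)\in\Sy^m_+\times\Sy^m_+: XY=0\}.
\]

\section{Stationarity Notions and the Slack Method}\label{sec:method}

In this section we fix the setting of~\cite{SCKG}, changing signs so that both slack matrices are positive semidefinite. The problem is
\begin{equation}\label{P}\tag{SDCMPCC}
\mathop{\rm minimize}_{x\in\R^n}\ f(x)\quad\text{subject to}\quad G(x)\succeq0,\quad H(x)\preceq0,\quad \ip{G(x)}{H(x)}\ge0,
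\end{equation}
where $f\colon\R^n\to\R$ and $G,H\colon\R^n\to\Sy^m$ are $C^1$. Thus $x$ is feasible if and only if $(G(x),-H(x))\in\mathcal C^m$.

\subsection{Multipliers}
At a feasible point $\bar x$, there are an orthonormal basis and a partition $(\alpha,\beta,\gamma)$ of the indices for which
\[
G(\bar x)=\diag\big((\xi_i)_{i\in\alpha},0,0\big),\qquad -H(\bar x)=\diag\big(0,0,(\zeta_j)_{j\in\gamma}\big),\qquad \xi_i,\zeta_j>0 .
\]
Blocks and entries refer to such a basis. None of the notions below depends on its choice.

\begin{definition}[\cite{SCKG}]
The point $\bar x$ satisfies the \emph{SDCMPCC-Robinson condition} if the map sending $x$ to all blocks of $G(x)$ and $H(x)$ on and above the diagonal, except $G(x)_{\alpha\alpha}$ and $H(x)_{\gamma\gamma}$, has a surjective derivative at $\bar x$. It is \emph{W-stationary} if there are $A,B\in\Sy^m$ with
\begin{equation}\label{eq:W}
DG(\bar x)^*A-DH(\bar x)^*B=\nabla f(\bar x),\qquad A_{\alpha\alpha}=0,\qquad B_{\gamma\gamma}=0 .
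\end{equation}
It is \emph{C-stationary} if, in addition, $\ip{A_{\beta\beta}}{B_{\beta\beta}}\ge0$.
\end{definition}

In the notation of~\cite{SCKG}, $(A,B)=(-\Gamma_G,\Gamma_H)$. The SDCMPCC-Robinson condition says that the linear map of $(A,B)$ formed by the left-hand sides of~\eqref{eq:W} is injective, so the multiplier is then unique. The stationarity notions of~\cite{DSY} also require
\begin{equation}\label{eq:coupling}
A_{\alpha\beta}=0,\qquad B_{\beta\gamma}=0,\qquad \xi_iA_{ij}=\zeta_jB_{ij}\quad(i\in\alpha,\ j\in\gamma).
\end{equation}
In particular, \emph{S-stationarity} consists of~\eqref{eq:W}, \eqref{eq:coupling} and $A_{\beta\beta},B_{\beta\beta}\succeq0$. It holds at local minimizers under a linear independence condition~\cite{Wa}.

\subsection{The Algorithm}
The following is Algorithm~1 of~\cite{SCKG}. Our $X,Y,S,T,\mu$ are called $W_G,-W_H,-\theta_G,\theta_H,\gamma$ there.

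\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Choose $\rho_1>0$, $\eta>1$, $\tau\in(0,1)$, nonnegative tolerances $\varepsilon_k,\delta_k\to0$, a product $\mathcal B$ of two compact convex subsets of $\Sy^m$, and $(\bar A^1,\bar B^1)\in\mathcal B$. Set $k:=1$.
\item Find $x^k\in\R^n$, $(X^k,Y^k)\in\mathcal C^m$, $S^k,T^k\succeq0$ and $\mu_k\ge0$ such that the matrices
\[
A^k:=\bar A^k+\rho_k(X^k-G(x^k)),\qquad B^k:=\bar B^k+\rho_k(Y^k+H(x^k))
\]
satisfy
\begin{equation}\label{eq:test}
\left\|\begin{pmatrix}\nabla f(x^k)-DG(x^k)^*A^k+DH(x^k)^*B^k\\ A^k+\mu_kY^k-S^k\\ B^k+\mu_kX^k-T^k\end{pmatrix}\right\|\le\varepsilon_k,
\qquad
\begin{aligned}\ip{S^k}{X^k}&\le\delta_k,\\ \ip{T^k}{Y^k}&\le\delta_k.\end{aligned}
\end{equation}
\item Let $V_k:=\max\{\|X^k-G(x^k)\|,\|Y^k+H(x^k)\|\}$. Put $\rho_{k+1}:=\rho_k$ if $k>1$ and $V_k\le\tau V_{k-1}$, and $\rho_{k+1}:=\eta\rho_k$ otherwise.
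\item Let $(\bar A^{k+1},\bar B^{k+1})$ be the projection of $(A^k,B^k)$ onto $\mathcal B$. Increase $k$ and go to Step~2.
\end{enumerate}

\begin{definition}
A \emph{run} is an infinite sequence generated by these steps, for some choices in Step~1. It \emph{reaches} $\bar x$ along an infinite set $\mathcal K\subset\mathbb N$ if $(x^k,X^k,Y^k)\to(\bar x,G(\bar x),-H(\bar x))$ for $k\in\mathcal K$. Its \emph{scaled residual} is
\begin{equation}\label{eq:r}
r_k:=\mu_k\big(\ip{S^k}{X^k}+\ip{T^k}{Y^k}\big)\in[0,\,2\mu_k\delta_k].
\end{equation}
\end{definition}

\begin{assumption}[{\cite[Assumption~6.1]{SCKG}}]\label{ass}
$\delta_k\le\varepsilon_k/(1+\mu_k)$ for all $k$.
\end{assumption}

\begin{remark}\label{rem:ass}
Assumption~\ref{ass} implies $r_k\to0$. Conversely, a run with $r_k\to0$ satisfies the assumption for other admissible tolerances, namely $\delta_k':=\max\{\ip{S^k}{X^k},\ip{T^k}{Y^k}\}$ and $\varepsilon'_k:=\varepsilon_k+(1+\mu_k)\delta_k'$.
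\end{remark}

\section{Inertia and the Biactive Block}\label{sec:biactive}

In this section we study the matrix problem behind~\eqref{eq:test}. Suppose that the last two components of the residual vector vanish, and put $P=\mu X$ and $Q=\mu Y$. Then
\begin{equation}\label{eq:cert}
(P,Q)\in\mathcal C^p,\qquad A+Q\succeq0,\qquad B+P\succeq0,
\end{equation}
with $p=m$, and the scaled residual equals $\ip AP+\ip BQ$. For $A,B\in\Sy^p$ of any order $p$, we call a pair satisfying~\eqref{eq:cert} a \emph{certificate} for $(A,B)$, and we call $\ip AP+\ip BQ$ its \emph{cost}. Minimizing the cost is a nonconvex problem. We will compute the lower semicontinuous envelope of its optimal value.

\subsection{The Threshold Function}
For $A,B\in\Sy^p$ and $t\in\R$, let
\[
M(t):=\begin{pmatrix}A&tI\\ tI&B\end{pmatrix},\qquad h(t):=p-n_-(M(t)).
\]
The \emph{inertia function} $h$ is even and upper semicontinuous, and it vanishes for large $|t|$. It is constant between consecutive real zeros of $\det M(t)=\det(AB-t^2I)$.

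\begin{definition}
If $h\ge0$ on $\R$, the \emph{bars} of $(A,B)$ are the connected components of positive length of the sets $\{t\ge0:h(t)\ge j\}$, listed for each $j=1,2,\dots$, and we define
\begin{equation}\label{eq:Phi}
\Phi(A,B):=\sum_{i=1}^p|\lambda_i(AB)|-\sum_{\text{bars }[a,b]}(b-a)^2 .
\end{equation}
If $h$ takes a negative value, we set $\Phi(A,B):=+\infty$. For $p=0$ we set $\Phi:=0$.
\end{definition}

The word ``bar'' is borrowed from persistent homology. The relation between jumps of the inertia and real eigenvalues is classical; see~\cite{GLR,NN}.

\begin{example}
Let $A=B=\diag(d)$. For $t\ge0$ and nonzero $d_i$, we have $h(t)=\#\{i:d_i\ge t\}-\#\{i:d_i<-t\}$.
For $d=(-1,-2,3,4)$ the bars are $[1,4]$ and $[2,3]$, so $\Phi=20$.
For $d=(-1,2,-3,4)$ they are $[1,2]$ and $[3,4]$, so $\Phi=28$.
For $d=(1,-2,-3,4)$ we have $h=-1$ on $(1,2)$, so $\Phi=+\infty$.
The product $AB$ is the same in all three cases.
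\end{example}

An integral form of~\eqref{eq:Phi} will be useful. For a compactly supported step function $g\colon\R\to\{0,1,2,\dots\}$, put
\[
J(g):=\iint_{st>0}\ \min_{[s,t]}g\ \,ds\,dt ,
\]
where $[s,t]$ is the segment joining $s$ and $t$. The integrand counts the levels $j\ge1$ for which $s$ and $t$ lie in the same component of $\{g\ge j\}$. Hence $J(g)$ is the sum of the squared lengths of all these components, after each is cut at the origin. In particular, the sum over bars in~\eqref{eq:Phi} equals $J(h)/2$. The functional $J$ is monotone, and $J(g_1+g_2)\ge J(g_1)+J(g_2)$.

For invertible $R$, the \emph{congruence}
\begin{equation}\label{eq:cong}
(A,B,P,Q)\mapsto(R^\top AR,\ R^{-1}BR^{-\top},\ R^{-1}PR^{-\top},\ R^\top QR)
\end{equation}
preserves certificates, costs, the function $h$ and the spectrum of $AB$. It therefore preserves $\Phi$.

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is nonnegative and lower semicontinuous. Moreover, $\Phi(A,B)=0$ if and only if the right limit $h(0+)$ equals the number of nonzero eigenvalues of $AB$. In that case all eigenvalues of $AB$ are real and nonnegative.
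\end{lemma}

\begin{proof}
Let $(A_l,B_l)\to(A,B)$, with inertia functions $h_l\ge0$. Negative eigenvalues persist under perturbation, so $h\ge\limsup h_l\ge0$ pointwise. The $h_l$ are bounded by $p$ and vanish outside a common bounded interval. Fatou's lemma gives $\limsup J(h_l)\le J(h)$, which proves lower semicontinuity.

For $t>0$ we have
\begin{equation}\label{eq:jump}
|h(t+)-h(t-)|\le\dim\ker M(t)=\dim\ker(AB-t^2I).
\end{equation}
If $h\ge0$, the left-hand side is the number of bars having $t$ as an endpoint. Writing $\lambda_i=\lambda_i(AB)$, we see that the three terms in
\[
\Phi(A,B)=\sum_{\lambda_i\notin[0,\infty)}|\lambda_i|+\Big(\sum_{\lambda_i>0}\lambda_i-\sum_{[a,b]}(a^2+b^2)\Big)+2\sum_{[a,b]}ab
\]
are nonnegative. They all vanish if and only if the nonzero eigenvalues are positive and the bars are exactly the intervals $[0,\sqrt{\lambda_i}]$ with $\lambda_i\ne0$. In that case $h(0+)$ equals the number $q$ of nonzero eigenvalues.

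Conversely, suppose that $h(0+)=q$. Since $h$ vanishes for large $t$, \eqref{eq:jump} forces all $q$ nonzero eigenvalues to be positive, and forces $h$ to drop by the full multiplicity at each $\sqrt{\lambda_i}$. By upper semicontinuity $h\ge0$ everywhere, and the bars are as just described.
\end{proof}

\subsection{The Least Cost of a Certificate}
The lower bound rests on the following inequality, which is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:pencil}
Let $K,C\in\Sy^p$ and $L(z)=z^2I+zK+C$. Let $z_1,\dots,z_{2p}$ be the complex zeros of $\det L$, and let $g(t)$ be the number of nonpositive eigenvalues of $L(t)$ for $t\in\R$. Then
\begin{equation}\label{eq:pencil}
2\tr[C]_+\ \ge\ \sum_{i=1}^{2p}|z_i|^2-J(g).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:cost}
Let $A,B\in\Sy^p$.
\begin{enumerate}[(a)]
\item Every certificate for $(A,B)$ has cost at least $\Phi(A,B)$.
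\item If $\Phi(A,B)<\infty$, there are pairs $(A_l,B_l)\to(A,B)$ with certificates $(P_l,Q_l)$ whose costs tend to $\Phi(A,B)$ and which satisfy $A_l+Q_l\succ0$ and $B_l+P_l\succ0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Split $\R^p=\ker Q\oplus\range Q$, so that $P=\diag(P_1,0)$ and $Q=\diag(0,Q_2)$. Then $A_{11}\succeq0$ and $B_{22}\succeq0$. The pair $(P,Q)$ is also a certificate for $(A+\epsilon I,B+\epsilon I)$, for every $\epsilon>0$. By lower semicontinuity of $\Phi$, we may therefore assume $A_{11},B_{22}\succ0$. After the congruence with $R=\diag(A_{11}^{-1/2},B_{22}^{1/2})$, both blocks are identity matrices.

The quadratic form of $M(t)$ in the variables $(u_1,u_2,v_1,v_2)$ is now
\[
\|u_1+A_{12}u_2+tv_1\|^2+\|v_2+B_{21}v_1+tu_2\|^2-\begin{pmatrix}v_1\\u_2\end{pmatrix}^{\!\top}L(t)\begin{pmatrix}v_1\\u_2\end{pmatrix},
\]
where $L(t)=t^2I+tK+C$ and
\[
K=\begin{pmatrix}0&A_{12}+B_{12}\\ A_{21}+B_{21}&0\end{pmatrix},\qquad
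C=\begin{pmatrix}B_{12}B_{21}-B_{11}&0\\0&A_{21}A_{12}-A_{22}\end{pmatrix}.
\]
Consequently $\det L(z)=\det(z^2I-AB)$, and $h(t)$ is the number of nonpositive eigenvalues of $L(t)$. In particular $h\ge0$, and the right-hand side of~\eqref{eq:pencil} equals $2\Phi(A,B)$. By Schur complements, the two inequalities in~\eqref{eq:cert} say that $\diag(P_1,Q_2)\succeq C$. Using~\eqref{eq:plus} and Theorem~\ref{thm:pencil}, we obtain
\[
\ip AP+\ip BQ=\tr P_1+\tr Q_2\ge\tr[C]_+\ge\Phi(A,B).
\]

(b) Pairs whose product has distinct nonzero eigenvalues are dense, since they form the complement of a proper algebraic set. Choose such pairs $(A_l,B_l)\to(A,B)$ in the open set where $A_l\succ A$ and $B_l\succ B$. Their inertia functions satisfy $h_l\ge h\ge0$, so $\limsup\Phi(A_l,B_l)\le\Phi(A,B)$. By Lemma~\ref{lem:Phi}, $\Phi(A_l,B_l)\to\Phi(A,B)$. The strict inequalities in the statement can be arranged at the end by adding a small multiple of $I$ to $A_l$ and $B_l$. It thus suffices to find a certificate of cost exactly $\Phi(A,B)$ when $h\ge0$ and $AB$ has distinct nonzero eigenvalues.

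\emph{Reduction to blocks.} We use the classical block diagonalization of a symmetric pair~\cite{GLR}. The matrix $BA$ is self-adjoint for the nondegenerate form $A$. Its real invariant subspaces belonging to the real eigenvalues and to the conjugate pairs are therefore mutually $A$-orthogonal. Let the columns of $R$ be bases of these subspaces. Then $R^\top AR$ is block diagonal, and so is $R^{-1}BR^{-\top}=(R^{-1}BAR)(R^\top AR)^{-1}$. On $[0,\infty)$, the blocks contribute to $h$ as follows:
\begin{itemize}
\item two positive scalars with product $b^2$ contribute $1$ on $[0,b]$ and $0$ elsewhere;
\item two negative scalars with product $a^2$ contribute $-1$ on $[0,a)$ and $0$ elsewhere;
\item two scalars of opposite signs, or a $2\times2$ block with nonreal eigenvalues, contribute $0$, because their pencil is nonsingular for all real $t$.
\end{itemize}
The jumps occur at distinct points and $h\ge0$. Hence the positive blocks correspond bijectively to the right endpoints of the bars, and the negative blocks to the nonzero left endpoints. For each bar $[a,b]$ with $a>0$, we merge its two scalar blocks into one $2\times2$ block. Direct sums of certificates are certificates, so each block can be treated separately.

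\emph{Scalar blocks.} For the block of a bar $[0,b]$, take $P=Q=0$. If $A<0<B$, take $(P,Q)=(0,-A)$, and if $B<0<A$, take $(P,Q)=(-B,0)$. The costs are $0$, $|AB|$ and $|AB|$, which are the contributions of these blocks to~\eqref{eq:Phi}.

\emph{Blocks of order two.} Such a block has $\det A<0$ and $\det B<0$; in the nonreal case this holds because a definite factor would make the spectrum real. Its contribution to~\eqref{eq:Phi} is $2\sqrt{\det A\det B}$. Let $u=(\cos\varphi,\sin\varphi)^\top$ and $v=(-\sin\varphi,\cos\varphi)^\top$. Suppose that
\begin{equation}\label{eq:ratio}
u^\top Au>0\qquad\text{and}\qquad \frac{v^\top Bv}{u^\top Au}=\sqrt{\frac{\det B}{\det A}} .
\end{equation}
Define
\[
P:=\frac{|\det B|}{v^\top Bv}\,uu^\top,\qquad Q:=\frac{|\det A|}{u^\top Au}\,vv^\top .
\]
In the basis $(u,v)$, each of $A+Q$ and $B+P$ has determinant zero and a positive diagonal entry. So $(P,Q)$ is a certificate, and its cost is $2\sqrt{\det A\det B}$.

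It remains to solve~\eqref{eq:ratio}. For a bar $[a,b]$, a congruence gives $A=\diag(1,-1)$ and $B=\diag(b^2,-a^2)$. The ratio is $(b^2\tan^2\varphi-a^2)/(1-\tan^2\varphi)$, which takes every positive value for $a/b<\tan\varphi<1$. In the nonreal case, a congruence gives $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The eigenvalues of $AB$ are then $B_{12}\pm\sqrt{B_{11}B_{22}}$, so $B_{11}B_{22}<0$. The ratio is $\frac12(B_{11}\tan\varphi+B_{22}\cot\varphi)-B_{12}$, which takes every real value for $0<\varphi<\pi/2$. In both ranges $u^\top Au>0$.
\end{proof}

\section{The Accuracy Threshold}\label{sec:threshold}

We now return to the algorithm. Throughout this section, $\bar x$ is a feasible point satisfying the SDCMPCC-Robinson condition.

\begin{definition}
If $\bar x$ is W-stationary and its multiplier satisfies $A_{\alpha\beta}=0$ and $B_{\beta\gamma}=0$, its \emph{accuracy threshold} is
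\begin{equation}\label{eq:kappa}
\kappa(\bar x):=\sum_{i\in\alpha}\sum_{j\in\gamma}\Big(\frac{\xi_i}{\zeta_j}A_{ij}^2+\frac{\zeta_j}{\xi_i}B_{ij}^2\Big)+\Phi(A_{\beta\beta},B_{\beta\beta}).
\end{equation}
Otherwise $\kappa(\bar x):=+\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\bar x$ be a feasible point of~\eqref{P} satisfying the SDCMPCC-Robinson condition.
\begin{enumerate}[(a)]
\item If a run reaches $\bar x$ along $\mathcal K$, then $\bar x$ is W-stationary, $(A^k,B^k)_{k\in\mathcal K}$ converges to its multiplier, and
\[
\liminf_{k\in\mathcal K}r_k\ \ge\ \kappa(\bar x).
\]
\item Suppose that $\kappa(\bar x)<\infty$. Make any choices in Step~1 for which the tolerances are positive and $(\bar A^1,\bar B^1)$ is the multiplier of $\bar x$. Then there is a run that reaches $\bar x$ along $\mathbb N$ and has $r_k\to\kappa(\bar x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
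(a) It suffices to show that every subsequence of $\mathcal K$ has a further subsequence along which the conclusions hold. Choose orthonormal bases that diagonalize both $X^k$ and $Y^k$, ordered so that the diagonal of $X^k-Y^k$ is nonincreasing. We may assume that these bases converge, and we use their limit as the basis at $\bar x$. We may also assume that $\mu_k$ is bounded or tends to infinity. Entries of matrices with index $k$ refer to the $k$th basis. Write $X^k=\diag(\xi_i^k)$ and $Y^k=\diag(\zeta_i^k)$, and put
\[
\hat A^k:=S^k-\mu_kY^k,\qquad \hat B^k:=T^k-\mu_kX^k .
\]
By~\eqref{eq:test}, $\hat A^k-A^k\to0$ and $\hat B^k-B^k\to0$.

\emph{Convergence of the multipliers.} This part follows the argument of~\cite{SCKG}. For large $k$ and $i\in\alpha$, we have $\xi_i^k\ge\xi_i/2$ and $\zeta_i^k=0$. Hence $\hat A^k_{\alpha\alpha}=S^k_{\alpha\alpha}\succeq0$, and $\ip{S^k}{X^k}\to0$ gives $\hat A^k_{\alpha\alpha}\to0$. Likewise $\hat B^k_{\gamma\gamma}\to0$. Form the left-hand sides of~\eqref{eq:W} with $x^k$ and the $k$th basis. These linear maps converge to an injective map, and their values at $(\hat A^k,\hat B^k)$ converge to $(\nabla f(\bar x),0,0)$. Therefore $(\hat A^k,\hat B^k)$ converges to a solution $(A,B)$ of~\eqref{eq:W}.

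\emph{The lower bound.} Since $X^kY^k=0$, for large $k$ we have
\begin{equation}\label{eq:split}
r_k=\sum_{i\in\alpha}\mu_k\xi_i^k\hat A^k_{ii}+\sum_{j\in\gamma}\mu_k\zeta_j^k\hat B^k_{jj}
+\Big(\ip{\hat A^k_{\beta\beta}}{\mu_kX^k_{\beta\beta}}+\ip{\hat B^k_{\beta\beta}}{\mu_kY^k_{\beta\beta}}\Big),
\end{equation}
and all three terms are nonnegative. As $S^k_{\beta\beta},T^k_{\beta\beta}\succeq0$, the pair $(\mu_kX^k_{\beta\beta},\mu_kY^k_{\beta\beta})$ is a certificate for $(\hat A^k_{\beta\beta},\hat B^k_{\beta\beta})$. By Theorem~\ref{thm:cost}(a) and Lemma~\ref{lem:Phi}, the last term has lower limit at least $\Phi(A_{\beta\beta},B_{\beta\beta})$.

Fix $c>\sup_k\|\hat A^k\|$. Replacing the principal block of $S^k$ on $\beta\cup\gamma$ by the larger matrix $\diag(c+\mu_k\zeta_j^k)$ keeps it positive semidefinite. A Schur complement then gives
\[
\hat A^k_{ii}\ \ge\ \sum_{j\notin\alpha}\frac{(\hat A^k_{ij})^2}{c+\mu_k\zeta^k_j},\qquad i\in\alpha .
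\]
If $\mu_k$ is bounded, then $\hat A^k_{ii}\to0$ forces $A_{\alpha\beta}=0$ and $A_{\alpha\gamma}=0$. If $\mu_k\to\infty$, we use
\[
\mu_k\xi_i^k\hat A^k_{ii}\ \ge\ \sum_{j\notin\alpha}\frac{\xi_i^k(\hat A^k_{ij})^2}{c/\mu_k+\zeta^k_j},
\]
where the denominators tend to $0$ for $j\in\beta$ and to $\zeta_j$ for $j\in\gamma$. In both cases, the first term of~\eqref{eq:split} has lower limit at least $\sum_{i\in\alpha,j\in\gamma}\xi_iA_{ij}^2/\zeta_j$, and it tends to infinity if $A_{\alpha\beta}\neq0$. The second term is treated symmetrically. Adding the three bounds proves (a).

(b) By the SDCMPCC-Robinson condition and the submersion theorem, the blocks that appear in that condition can be assigned any small values. Thus, for each $(P,Q)\in\mathcal C^{|\beta|}$, there are feasible points $x(\mu)$, tending to $\bar x$ as $\mu\to\infty$, with
\begin{equation}\label{eq:lift}
X:=G(x(\mu))=\diag(X_\mu,\ P/\mu,\ 0),\qquad Y:=-H(x(\mu))=\diag(0,\ Q/\mu,\ Y_\mu).
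\end{equation}
Here $X_\mu\to\diag(\xi_i)$ and $Y_\mu\to\diag(\zeta_j)$. All our iterates will have this form. Hence $V_k=0$ and $(A^k,B^k)=(\bar A^k,\bar B^k)=(A,B)$ for every $k$.

Fix $k$. Theorem~\ref{thm:cost}(b) gives a pair $(A',B')$ within $\varepsilon_k/2$ of $(A_{\beta\beta},B_{\beta\beta})$ and a certificate $(P,Q)$ for it such that $A'+Q\succ0$, $B'+P\succ0$, and the cost is within $1/k$ of $\Phi(A_{\beta\beta},B_{\beta\beta})$. Use this certificate in~\eqref{eq:lift}, and for large $\mu$ define
\[
S:=\begin{pmatrix}E_\mu&0&A_{\alpha\gamma}\\0&A'+Q&A_{\beta\gamma}\\A_{\gamma\alpha}&A_{\gamma\beta}&A_{\gamma\gamma}+\mu Y_\mu\end{pmatrix},\qquad
E_\mu:=A_{\alpha\gamma}\big(\mu Y_\mu+A_{\gamma\gamma}-A_{\gamma\beta}(A'+Q)^{-1}A_{\beta\gamma}\big)^{-1}A_{\gamma\alpha}.
\]
The principal block of $S$ on $\beta\cup\gamma$ is positive definite and its Schur complement is zero, so $S\succeq0$. Moreover $E_\mu\to0$,
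\[
A+\mu Y-S=\diag(-E_\mu,\ A_{\beta\beta}-A',\ 0),\qquad
\mu\ip SX\to\sum_{i\in\alpha,\,j\in\gamma}\frac{\xi_i}{\zeta_j}A_{ij}^2+\ip{A'}{P}.
\]
Define $T$ symmetrically. The first component of the residual in~\eqref{eq:test} tends to zero by~\eqref{eq:W}, and $\ip SX$ and $\ip TY$ are $O(1/\mu)$. So for $\mu=\mu_k$ large enough, \eqref{eq:test} holds, $\|x(\mu)-\bar x\|\le1/k$ and $|r_k-\kappa(\bar x)|\le2/k$.
\end{proof}

\begin{remark}
The proof of (a) uses only~\eqref{eq:test}, and not the penalty term or the update rules. The bound therefore applies to any method that accepts exactly complementary slacks by this test. At an S-stationary point, $(0,0)$ is a certificate on the biactive block, and~\eqref{eq:coupling} gives
\[
\kappa(\bar x)=2\sum_{i\in\alpha,\,j\in\gamma}\frac{\xi_i}{\zeta_j}A_{ij}^2 .
\]
Unless $A_{\alpha\gamma}=0$, the multiplier $\mu_k$ must then grow at least like $1/\delta_k$.
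\end{remark}

A point with $\kappa(\bar x)=+\infty$ may still be reached, with $r_k\to\infty$. The next result describes all points that can be reached. For $m=1$, its condition is the A-stationarity of Flegel and Kanzow~\cite{FK}.

\begin{proposition}\label{prop:free}
A feasible point $\bar x$ satisfying the SDCMPCC-Robinson condition is reached by some run if and only if it is W-stationary and there is a subspace $\mathcal U$, with $\range G(\bar x)\subset\mathcal U\subset\ker H(\bar x)$, such that $A$ is positive semidefinite on $\mathcal U$ and $B$ is positive semidefinite on $\mathcal U^\perp$.
\end{proposition}

\begin{proof}
Suppose that a run reaches $\bar x$, and let $\Pi_k$ be the orthogonal projector onto $\ker Y^k$. In the notation of the previous proof,
\[
\Pi_kX^k=X^k,\qquad Y^k\Pi_k=0,\qquad \Pi_k\hat A^k\Pi_k\succeq0,\qquad (I-\Pi_k)\hat B^k(I-\Pi_k)\succeq0 .
\]
By Theorem~\ref{thm:main}(a), we may take for $\mathcal U$ the range of a limit point of $(\Pi_k)_{k\in\mathcal K}$.

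Conversely, start from $(\bar A^1,\bar B^1)=(A,B)$ with positive tolerances. In~\eqref{eq:lift}, let $P$ be the $\beta\beta$ block of the projector onto $\mathcal U$, and let $Q=I-P$. Then $\ker Y=\mathcal U$ and $\ker X=\mathcal U^\perp$. For $\epsilon>0$, the matrices $A+\epsilon I$ and $B+\epsilon I$ are positive definite on $\ker Y$ and $\ker X$, respectively. Hence, for fixed $X$ and $Y$, the matrices $S:=A+\epsilon I+\mu_kY$ and $T:=B+\epsilon I+\mu_kX$ are positive semidefinite for large $\mu_k$. The residuals in~\eqref{eq:test} do not depend on $\mu_k$. By~\eqref{eq:W}, they tend to zero as $\epsilon\to0$ and the point in~\eqref{eq:lift} tends to $\bar x$. So Step~2 can be satisfied for each $k$ within distance $1/k$ of $\bar x$.
\end{proof}

\section{Consequences for the Accuracy Assumption}\label{sec:cons}

We first identify the points that can be reached under Assumption~\ref{ass}. We then show that this class is too small, and that allowing a positive scaled residual admits nonstationary limits.

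\begin{theorem}\label{thm:zero}
A feasible point $\bar x$ satisfying the SDCMPCC-Robinson condition is reached by some run satisfying Assumption~\ref{ass} if and only if it is W-stationary and its multiplier has the following properties:
\begin{enumerate}[(i)]
\item $G(\bar x)A=0$ and $H(\bar x)B=0$;
\item the inertia function of $(A_{\beta\beta},B_{\beta\beta})$ has $h(0+)$ equal to the number of nonzero eigenvalues of $A_{\beta\beta}B_{\beta\beta}$.
\end{enumerate}
Such a point is C-stationary also in the sense of~\cite{DSY}. If moreover $\beta=\emptyset$ or $A_{\beta\beta}B_{\beta\beta}$ is nonsingular, it is a classical KKT point of~\eqref{P}.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:ass} and Theorem~\ref{thm:main}, such a run exists if and only if $\kappa(\bar x)=0$. By~\eqref{eq:kappa} and Lemma~\ref{lem:Phi}, this is equivalent to W-stationarity with (i) and (ii). Property (i) implies~\eqref{eq:coupling}, and Lemma~\ref{lem:Phi} gives $\tr(A_{\beta\beta}B_{\beta\beta})\ge0$.

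In the nonsingular case $h(0)=h(0+)=|\beta|$, so $A_{\beta\beta},B_{\beta\beta}\succ0$. In this case, or if $\beta=\emptyset$, property (i) shows that $A-\mu H(\bar x)$ and $B+\mu G(\bar x)$ are positive semidefinite for large $\mu$. They are orthogonal to $G(\bar x)$ and $H(\bar x)$, respectively. Together with $\mu$, they are KKT multipliers.
\end{proof}

Property (i) imposes $|\alpha||\gamma|$ equations beyond~\eqref{eq:coupling}. This leads to the following result.

\begin{theorem}\label{thm:generic}
Let $f$, $G$ and $H$ be $C^2$. For Lebesgue-almost every $w\in\R^n$, the problem with objective $f(x)+w^\top x$ has the following property. No run satisfying Assumption~\ref{ass} reaches a point $\bar x$ at which the SDCMPCC-Robinson condition holds, $G(\bar x)\ne0$ and $H(\bar x)\neq0$.
\end{theorem}

\begin{proof}
Fix ranks $a,c\ge1$ with $b:=m-a-c\ge0$, and write $s(j):=j(j+1)/2$. The pairs in $\mathcal C^m$ with ranks $a$ and $c$ form a smooth submanifold. It is parametrized by two orthogonal subspaces and a positive definite matrix on each, so its dimension is $ab+ac+bc+s(a)+s(c)=s(m)-s(b)$. Its tangent space contains all variations of the blocks $X_{\alpha\alpha}$ and $Y_{\gamma\gamma}$. Hence the SDCMPCC-Robinson condition makes $(G,-H)$ transversal to it.

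The feasible points with these ranks at which transversality holds form a $C^2$ manifold $\mathcal M$ of dimension $n-s(m)-s(b)$, possibly empty. The triples $(x,A,B)$ with $x\in\mathcal M$, $G(x)A=0$ and $H(x)B=0$ form a vector bundle over $\mathcal M$. Its fibers have dimension
\[
s(b+c)+s(a+b)=s(m)+s(b)-ac,
\]
so its total dimension is $n-ac<n$. Its image under the $C^1$ map
\[
(x,A,B)\mapsto DG(x)^*A-DH(x)^*B-\nabla f(x)
\]
therefore has measure zero. By Theorem~\ref{thm:zero}, every exceptional $w$ lies in one of these finitely many images.
\end{proof}

The next example has affine data, a smooth compact feasible set, and strict complementarity at every feasible point.

\begin{example}\label{ex:circle}
Consider~\eqref{P} with $n=4$ and
\[
f(x)=2x_1+2x_4,\qquad
G(x)=\begin{pmatrix}\frac12+x_1&x_2\\x_2&\frac12-x_1\end{pmatrix},\qquad
H(x)=-\begin{pmatrix}\frac12+x_3&x_4\\x_4&\frac12-x_3\end{pmatrix}.
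\]
Thus $f=\ip{A_0}{G}-\ip{B_0}{H}$, where $A_0=\diag(1,-1)$ and $B_0=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The feasible set is the circle on which $G=uu^\top$ and $H=-vv^\top$, with $u=(\cos\varphi,\sin\varphi)^\top$ and $v=(-\sin\varphi,\cos\varphi)^\top$. On this circle $f=\cos2\varphi-\sin2\varphi$.

\smallskip
\noindent\emph{(i) Every feasible point is reached by a run with $r_k\to1$.}
The derivatives of $G$ and $H$ range independently over the traceless matrices, so the SDCMPCC-Robinson condition holds at every feasible point. Each such point is W-stationary, with $A=A_0-(u^\top A_0u)I$ and $B=B_0-(v^\top B_0v)I$. Since $\beta=\emptyset$,
\[
\kappa=(u^\top A_0v)^2+(u^\top B_0v)^2=\sin^22\varphi+\cos^22\varphi=1 .
\]
The claim follows from Theorem~\ref{thm:main}(b). Note that every feasible point is C-stationary in the sense of~\cite{SCKG}. Condition~\eqref{eq:coupling} reads $-\sin2\varphi=\cos2\varphi$, so only the minimizer and the maximizer are C-stationary in the sense of~\cite{DSY}.

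\smallskip
\noindent\emph{(ii) Every run has $\liminf r_k\ge1$.}
Let $\mathcal K$ be an infinite set on which $r_k$ is bounded. It suffices to prove that $V_k\to0$ along $\mathcal K$. Indeed, the traces of $X^k$ and $Y^k$ then tend to $1$, so the iterates are bounded. The run reaches a feasible point along a subset of $\mathcal K$, and Theorem~\ref{thm:main}(a) applies.

If $\rho_k$ is bounded, then $V_k\to0$ by Step~3. Suppose that $\rho_k\to\infty$, and consider large $k\in\mathcal K$. By~\eqref{eq:test},
\[
S^k-\mu_kY^k=A_0+s_kI+o(1),\qquad T^k-\mu_kX^k=B_0+t_kI+o(1),
\]
where $s_k:=\frac12\tr A^k=\frac12\rho_k(\tr X^k-1)+O(1)$ and $t_k:=\frac12\tr B^k$.

If $Y^k\succ0$, then $X^k=0$, and the first relation gives $\mu_kY^k\succeq\frac14\rho_kI$. The second relation and $T^k\succeq0$ give $\tr T^k\ge1$. Then $r_k\ge\rho_k/4$, which is impossible for large $k$. Hence $Y^k$ is singular.

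Testing the first relation on $\ker Y^k$ gives $s_k\ge-2$, and therefore $\tr X^k\ge\frac12$. Next, $\delta_k\ge\ip{S^k}{X^k}\ge(s_k-2)\tr X^k$ gives $s_k\le3$. So $A^k$ is bounded, and by symmetry so is $B^k$. We conclude that $V_k=O(1/\rho_k)\to0$.

\smallskip
In particular, no run satisfies Assumption~\ref{ass}. If the assumption is imposed, Step~2 has no solution at some finite iteration, whatever parameters and earlier iterates are chosen.
\end{example}

Finally, no positive bound on the scaled residual guarantees C-stationarity, even in the sense of~\cite{SCKG}.

\begin{example}
For $c>0$, let $m=1$, $G(x)=x_1$, $H(x)=-x_2$ and $f(x)=-cx_1+x_2$. The origin satisfies the SDCMPCC-Robinson condition, and its multiplier is $(A,B)=(-c,1)$, so it is not C-stationary. Here $h\equiv0$ and $\kappa(0)=c$. By Theorem~\ref{thm:main}(b), some run reaches the origin with $r_k\to c$.
\end{example}

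\section{Conclusions}\label{sec:concl}

We computed the least scaled residual with which the method of~\cite{SCKG} can reach a point satisfying the SDCMPCC-Robinson condition. Requiring this residual to vanish yields much more than C-stationarity, but it generically excludes such points when both complementary matrices are nonzero. Allowing it to stay positive admits points that are not C-stationary. A method that is both well defined and reliable on our examples must therefore use more than a bound on $r_k$. The normal cone tests of~\cite{JKMW,HPD} are one way to do so.

Our formula concerns the sum of the two complementarity residuals, and so determines the threshold for their maximum only within a factor of two. It remains open to describe the attainable pairs of residuals, and to find the threshold when the multiplier is not unique.

\appendix
\section{Proof of the Trace Inequality for Quadratic Matrix Polynomials}\label{app}

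We prove Theorem~\ref{thm:pencil} by minimizing $\tr[C]_+$ among polynomials with the same spectral data and showing that a minimizer splits. The deformation in part (ii) is a structure-preserving isospectral flow. Such flows were developed by Garvey, Prells, Friswell and Chen~\cite{GPFC}, and used for decoupling by Chu and Del Buono~\cite{CD}. We verify the properties that we need.

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
\noindent(i) \emph{Existence of a minimizer.}
Let $\chi:=\det L$. Let $\mathcal S$ be the set of pairs $(K',C')\in\Sy^p\times\Sy^p$ whose polynomial has determinant $\chi$ and has exactly $g(t)$ negative eigenvalues at every real $t$ with $\chi(t)\ne0$. This set contains $(K,C)$. It is closed, because inertia is locally constant on nonsingular matrices.

For each member of $\mathcal S$, the number of nonpositive eigenvalues is an upper semicontinuous, integer-valued function of $t$. Its minimum over a segment of positive length is therefore attained at a point where $\chi\ne0$. Hence the right-hand side of~\eqref{eq:pencil} is constant on $\mathcal S$.

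For $(K',C')\in\mathcal S$, the trace of the square of the companion matrix $\left(\begin{smallmatrix}0&I\\-C'&-K'\end{smallmatrix}\right)$ gives
\[
\|K'\|^2=\sum_iz_i^2+2\tr C'.
\]
For a fixed $t_0$ larger than all real zeros of $\chi$, we also have $C'\succ-t_0^2I-t_0K'$. An upper bound on $\tr[C']_+$ thus bounds both $K'$ and $C'$. Consequently $\tr[C']_+$ attains its minimum on $\mathcal S$, and we may assume that $(K,C)$ is a minimizer.

\smallskip
\noindent(ii) \emph{At a minimizer, $K$ commutes with $[C]_+$.}
Fix a skew-symmetric matrix $N$. For $s$ near $0$, solve in $\Sy^p\times\Sy^p$ the differential equation
\[
\dot K_s=C_sN-NC_s+E_sK_s+K_sE_s,\qquad \dot C_s=E_sC_s+C_sE_s,\qquad E_s:=\tfrac12(NK_s-K_sN),
\]
with initial value $(K,C)$. The matrix $E_s$ is symmetric and traceless. Put $L_s(t):=t^2I+tK_s+C_s$ and $Z_s(t):=tN+E_s$. Comparing powers of $t$ shows that
\[
\dot L_s(t)=Z_s(t)^\top L_s(t)+L_s(t)Z_s(t).
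\]
It follows that $L_s(t)=F_s(t)^\top L(t)F_s(t)$, where $\dot F_s(t)=F_s(t)Z_s(t)$ and $F_0(t)=I$. Since $\tr Z_s(t)=0$, we have $\det F_s(t)=1$. Hence $(K_s,C_s)\in\mathcal S$.

Taking $t=0$ gives $C_s\preceq F_s(0)^\top[C]_+F_s(0)$. By~\eqref{eq:plus},
\[
\tr[C_s]_+\le\tr[C]_++2s\tr(E_0[C]_+)+o(s).
\]
As $s$ can have either sign, minimality yields
\[
0=2\tr(E_0[C]_+)=\tr\big(N(K[C]_+-[C]_+K)\big).
\]
The commutator is skew-symmetric and $N$ is arbitrary, so the commutator vanishes.

\smallskip
\noindent(iii) \emph{Splitting.}
By (ii), the range and the kernel of $[C]_+$ are invariant under $K$ and $C$, and these two matrices commute on the range. In a suitable orthonormal basis, $L$ is therefore a direct sum of scalar polynomials with positive constant term and of one, possibly empty, block with negative semidefinite constant term. The function $g$ is the sum of the corresponding functions of the summands, and $J$ is superadditive. It suffices to show that each summand satisfies~\eqref{eq:pencil} with equality.

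Consider a scalar summand with constant term $c>0$. If its zeros are nonreal, then $g=0$ and $|z_1|^2+|z_2|^2=2c$. Otherwise the zeros have the same sign, $g$ is the indicator function of the segment joining them, and $z_1^2+z_2^2-J(g)=z_1^2+z_2^2-(z_1-z_2)^2=2c$.

For the remaining block, write $C=-R^2$ with $R$ symmetric, and let
\[
\Theta:=\begin{pmatrix}-K&R\\R&0\end{pmatrix}.
\]
For $t\ne0$, the Schur complement of the lower right block $tI$ in $tI-\Theta$ is $L(t)/t$. Hence the $z_i$ are the eigenvalues of the symmetric matrix $\Theta$. Moreover, $g(t)=\#\{i:z_i\ge t\}$ for $t>0$ and $g(t)=\#\{i:z_i\le t\}$ for $t<0$. Thus $J(g)=\sum_iz_i^2$, and both sides of~\eqref{eq:pencil} vanish.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHSS} R.~Andreani, G.~Haeser, L.~D. Secchin and P.~J.~S. Silva. New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. \emph{SIAM J. Optim.}, 29:3201--3230, 2019.

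\bibitem{CD} M.~T. Chu and N.~Del Buono. Total decoupling of general quadratic pencils, Part II: Structure preserving isospectral flows. \emph{J. Sound Vib.}, 309:112--128, 2008.

\bibitem{DSY} C.~Ding, D.~Sun and J.~J. Ye. First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. \emph{Math. Program.}, 147:539--579, 2014.

\bibitem{FK} M.~L. Flegel and C.~Kanzow. A Fritz John approach to first order optimality conditions for mathematical programs with equilibrium constraints. \emph{Optimization}, 52:277--286, 2003.

\bibitem{GPFC} S.~D. Garvey, U.~Prells, M.~I. Friswell and Z.~Chen. General isospectral flows for linear dynamic systems. \emph{Linear Algebra Appl.}, 385:335--368, 2004.

\bibitem{GLR} I.~Gohberg, P.~Lancaster and L.~Rodman. \emph{Indefinite Linear Algebra and Applications}. Birkh\"auser, 2005.

\bibitem{GD} L.~Guo and Z.~Deng. A new augmented Lagrangian method for MPCCs: theoretical and numerical comparison with existing augmented Lagrangian methods. \emph{Math. Oper. Res.}, 47:1229--1246, 2022.

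\bibitem{HPD} W.~Hou, Y.~Peng and C.~Ding. An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. arXiv:2611.14885, 2026.

\bibitem{JKMW} X.~Jia, C.~Kanzow, P.~Mehlitz and G.~Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. \emph{Math. Program.}, 199:1365--1415, 2023.

\bibitem{KS} C.~Kanzow and A.~Schwartz. The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. \emph{Math. Oper. Res.}, 40:253--275, 2015.

\bibitem{NN} Y.~Nakatsukasa and V.~Noferini. Inertia laws and localization of real eigenvalues for generalized indefinite eigenvalue problems. arXiv:1711.00495, 2017.

\bibitem{SCKG} D.~O. Santos, C.~M. Costa, E.~H.~M. Krulikovski and M.~Geremia. Augmented Lagrangian methods for nonlinear semidefinite programming with complementarity constraints. arXiv:2606.08424, 2026.

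\bibitem{Wa} G.~Wachsmuth. Strong stationarity for optimization problems with complementarity constraints in absence of polyhedricity. \emph{Set-Valued Var. Anal.}, 25:133--175, 2017.

\bibitem{WZ} J.~Wu and L.~Zhang. On properties of the bilinear penalty function method for mathematical programs with semidefinite cone complementarity constraints. \emph{Set-Valued Var. Anal.}, 23:277--294, 2015.

\bibitem{YF} T.~Yan and M.~Fukushima. Smoothing method for mathematical programs with symmetric cone complementarity constraints. \emph{Optimization}, 60:113--128, 2011.

\bibitem{YZ} J.~J. Ye and J.~Zhou. First-order optimality conditions for mathematical programs with second-order cone complementarity constraints. \emph{SIAM J. Optim.}, 26:2820--2846, 2016.

\end{thebibliography}
\end{document}
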